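# Sharp limits on the scaling of RMIL and MRMIL conjugate gradient methods for monotone nonlinear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-scaling conjugate gradient (CG) projection methods multiply the RMIL or MRMIL parameter by a scalar $\gamma_k$, and their convergence theory assumes $|\gamma_k|\le1$. We determine how far this bound can be relaxed for solvable, convex-constrained, monotone Lipschitz equations under the Li–Li backtracking line search. For a nondecreasing sequence $\Gamma_k\ge1$, every scaling $\gamma_k=O(\Gamma_k)$ gives convergence on every such problem if and only if $\sum_k\Gamma_k^{-p}=\infty$. The exponent is $p=2$ for MRMIL, $p=4/3$ for RMIL evaluated at the trial point, and $p=1$ for the original RMIL formula. Without constraints the first two exponents are unchanged, but the third drops to $4/5$. For strictly monotone maps the exponents are $1$, $2/3$ and $1/2$. The lower bounds come from linear problems in at most four variables, with the scalars chosen adversarially.

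## 1 Introduction

Derivative-free CG methods are used to solve

$$F(x)=0,\qquad x\in\Omega,\tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. They search along a direction $d_k$ for a trial point $w_k$ and then apply the hyperplane projection of Solodov and Svaiter [1]. With $F_k=F(x_k)$, the RMIL family of CG parameters is

$$\beta_k=\frac{F_{k+1}^Ty_k}{\|d_k\|^2}.\tag{2}$$

We consider three choices of $y_k$:

- **(M)** $y_k=F_{k+1}-F_k-d_k$, the MRMIL formula [2];
- **(T)** $y_k=F(w_k)-F_k+\sigma(w_k-x_k)$ with $\sigma>0$, the trial-point RMIL formula used in [3];
- **(R)** $y_k=F_{k+1}-F_k$, the original RMIL formula [4].

Ibrahim et al. [3] replace $\beta_k$ by $\gamma_k\beta_k$. They compute $\gamma_k$ from a Barzilai–Borwein quotient [5], truncate it at $1$, and give a convergence theorem for monotone Lipschitz maps. The restriction $|\gamma_k|\le1$ is modelled on the theorem of Gilbert and Nocedal [6] for the Fletcher–Reeves parameter. Related scalings appear in [7, 8].

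Other analyses of (1) also keep the directions under fixed bounds. Gonçalves and Menezes [9] safeguard the direction itself, and Hamiss et al. [10] confine a spectral parameter to a fixed interval. In smooth minimization, unbounded directions are handled by series conditions [11, 12]. We know of no earlier result, sufficient or necessary, on how fast the scaling of (2) may grow in a projection method.

We answer this question for solvable monotone Lipschitz problems and the line search of [3]. The answer is governed by the exponent $p$ in Table 1.

**Table 1. The exponent $p$, with the largest safe power growth of $\gamma_k$ in brackets.**

| Formula | Monotone, any $\Omega$ | Monotone, $\Omega=\mathbb R^n$ | Strictly monotone, any $\Omega$ |
|---|---|---|---|
| (M) | $2\ \ [k^{1/2}]$ | $2\ \ [k^{1/2}]$ | $1\ \ [k]$ |
| (T) | $4/3\ \ [k^{3/4}]$ | $4/3\ \ [k^{3/4}]$ | $2/3\ \ [k^{3/2}]$ |
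| (R) | $1\ \ [k]$ | $4/5\ \ [k^{5/4}]$ | $1/2\ \ [k^{2}]$ |

The main results are as follows.

- For nondecreasing $\Gamma_k\ge1$, all scalings $\gamma_k=O(\Gamma_k)$ give convergence throughout a class if and only if $\sum\Gamma_k^{-p}=\infty$.
- Constraints change the threshold for (R). Without them, monotonicity forces a cancellation in the numerator of (2), and a four-dimensional example shows that the resulting gain is exact.
- Under a constant bound $|\gamma_k|\le\Gamma$, a fixed tolerance on a fixed problem is reached in $O(\Gamma^p)$ iterations, and this order is attained.

The lower bounds concern the whole class of scalings. They do not use the particular formula of [3], which in fact needs no truncation (Remark 5.1).

Section 2 states the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 applies them to the choice of the scaling, and Section 6 concludes.

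## 2 The scaled RMIL and MRMIL algorithms

Let $P_\Omega$ be the projection onto $\Omega$, and let $\Pi_k$ be the orthogonal projection onto $F_k^\perp$. The following is the algorithm of [3] with the scalars $\gamma_k$ left free. Its line search is that of Li and Li [13], and its direction has the form introduced by Cheng [14].

**Algorithm 1**

**Step 1.** Fix $\nu,\kappa,\sigma>0$, $\mu\in(0,1)$ and $x_0\in\Omega$. Set $d_0=-F_0$ and $k=0$, and stop if $F_0=0$.

**Step 2.** For $\alpha=\nu,\nu\mu,\nu\mu^2,\dots$, put $w=x_k+\alpha d_k$. Stop if $w$ solves (1). Otherwise let $\alpha_k$ and $w_k$ be the first pair with $F(w)\ne0$ and

$$-F(w)^Td_k\ge\kappa\alpha\|F(w)\|\|d_k\|^2.\tag{3}$$

**Step 3.** Set

$$z_k=\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2},\qquad x_{k+1}=P_\Omega\big(x_k-z_kF(w_k)\big).$$

Stop if $F_{k+1}=0$.

**Step 4.** Choose $\gamma_k\in\mathbb R$, set $d_{k+1}=-F_{k+1}+\gamma_k\beta_k\Pi_{k+1}d_k$, increase $k$ by one, and return to Step 2.

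Every direction satisfies $F_k^Td_k=-\|F_k\|^2$. We can therefore write

$$d_k=\|F_k\|(-f_k+\tau_ku_k),\qquad f_k=F_k/\|F_k\|,$$

where $\tau_k$ is real and $u_k$ is a unit vector orthogonal to $f_k$ (irrelevant if $\tau_k=0$). Put

$$t_k=\frac{\|d_k\|}{\|F_k\|}=\sqrt{1+\tau_k^2},\qquad s_k=w_k-x_k,\qquad \Delta_k=z_k\|F(w_k)\|,\qquad g_k=F_{k+1}^Ty_k.$$

Step 4 then gives

$$|\tau_{k+1}|=|\gamma_k|\,\frac{|g_k|\,\|\Pi_{k+1}d_k\|}{\|d_k\|^2\|F_{k+1}\|}.\tag{4}$$

Finally, set $q=1$ for (M), $q=3/2$ for (T) and $q=2$ for (R). The third column of Table 1 is $1/q$. The first two columns are $2/q$, except for the entry $4/5$.

## 3 Convergence analysis

Assume that $F$ is monotone with Lipschitz constant $L>0$ and that (1) has a solution $x^*$. Put $R=\|x_0-x^*\|$.

We write $U\lesssim V$ for $U\le CV$, and $U\asymp V$ when both $U\lesssim V$ and $V\lesssim U$. The constant $C$ may depend on the problem, $x_0$, the parameters in Step 1 and a tolerance $\varepsilon$. It never depends on the iteration count or the scalings.

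The first lemma collects standard estimates of the kind used in [1, 13].

**Lemma 3.1.** *The line search is finite. Every iteration that does not stop satisfies $\alpha_kt_k^2\gtrsim1$ and*

$$\kappa\|s_k\|^2\le\Delta_k\le\|s_k\|\le1/\kappa,\qquad \|x_{k+1}-x_k\|\le\Delta_k,\tag{5}$$

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\Delta_k^2-2z_kF(w_k)^T(w_k-x^*).\tag{6}$$

*In particular $\sum\Delta_k^2\le R^2$. If $\|F_k\|\ge\varepsilon$, then $t_k^{-1}\lesssim\Delta_k^{1/2}$.*

**Proof.** Condition (3) and the Cauchy–Schwarz inequality give $\kappa\|s_k\|^2\le\Delta_k\le\|s_k\|$, hence $\|s_k\|\le1/\kappa$. The rest of (5) holds because $P_\Omega$ is nonexpansive. Expanding $\|x_k-z_kF(w_k)-x^*\|^2$ gives (6). By monotonicity $F(w_k)^T(w_k-x^*)\ge0$, so inductively $\|x_k-x^*\|\le R$ and $\|F_k\|\le LR$.

Suppose that $\alpha$ is rejected. Then

$$\|F_k\|^2\le-F(w)^Td_k+L\alpha\|d_k\|^2\le\alpha\|d_k\|^2\big(L+\kappa\|F(w)\|\big).$$

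If $\alpha t_k^2\le1$, then $\alpha\|d_k\|\le\|F_k\|$, and so $\|F(w)\|\le(1+L)LR$. Thus every rejected $\alpha$ satisfies $\alpha t_k^2\gtrsim1$. It follows that the search is finite and that $\alpha_kt_k^2\gtrsim1$. If $\|F_k\|\ge\varepsilon$, then

$$\Delta_k\ge\kappa\alpha_k^2t_k^2\|F_k\|^2\gtrsim t_k^{-2}.\qquad∎$$

The Lipschitz condition gives only $|g_k|\lesssim\Delta_k$ for (R). Without constraints, $g_k$ is much smaller on average. The next lemma is a discrete counterpart of the fact that the speed of a monotone flow does not increase [15].

**Lemma 3.2.** *For (R) with $\Omega=\mathbb R^n$, if iterations $0,\dots,j$ do not stop, then*

$$\sum_{k\le j}|g_k|\lesssim1+\sum_{k\le j}\Delta_k^{3/2}.$$

**Proof.** Here $x_{k+1}-x_k=-z_kF(w_k)$ with $z_k>0$, so monotonicity gives $F(w_k)^Ty_k\le0$. By (5),

$$g_k\le(F_{k+1}-F(w_k))^Ty_k\le2L^2\|s_k\|\Delta_k\lesssim\Delta_k^{3/2}.$$

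On the other hand, $2g_k=\|F_{k+1}\|^2-\|F_k\|^2+\|y_k\|^2$, so $\sum_{k\le j}g_k\ge-\|F_0\|^2/2$. Now use $|g_k|=2\max(g_k,0)-g_k$. ∎

**Theorem 3.1.** *Fix an entry $p$ of Table 1, a solvable Lipschitz problem in its class, a point $x_0\in\Omega$ and $\varepsilon>0$. There is a constant $C$ with the following property. Suppose that $\Gamma_k\ge1$ is nondecreasing, $|\gamma_k|\le\Gamma_k$, iterations $0,\dots,N$ do not stop, and $\|F_k\|\ge\varepsilon$ for $k\le N$. Then*

$$\sum_{k<N}\Gamma_k^{-p}\le C.$$

**Proof.** Let $k<N$ and $D_k=\Delta_k+\Delta_{k+1}$. By (4), $t_{k+1}\le1+|\tau_{k+1}|\lesssim1+\Gamma_k|g_k|/t_k$. Dividing by $t_{k+1}$ and using Lemma 3.1, we find that

$$\text{either}\quad D_k\gtrsim1\quad\text{or}\quad\Gamma_k^{-1}\lesssim\frac{|g_k|}{t_kt_{k+1}}.\tag{7}$$

The numerator satisfies

$$|g_k|\lesssim1+\Delta_kt_k\ \text{ for (M)},\qquad |g_k|\lesssim\|s_k\|\lesssim\Delta_k^{1/2}\ \text{ for (T)},\qquad |g_k|\lesssim\Delta_k\ \text{ for (R)}.$$

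The first bound uses $F_{k+1}^Td_k=-\|F_k\|^2+(F_{k+1}-F_k)^Td_k$. In all three cases $|g_k|/t_k\lesssim\Delta_k^{q-1/2}$. Since $\Gamma_k\ge1$, both alternatives in (7) give

$$\Gamma_k^{-1}\lesssim D_k^{\,q}.\tag{8}$$

*The entries $p=2/q$.* These follow from (8) and $\sum\Delta_k^2\le R^2$.

*Strictly monotone maps.* By (8), it suffices to show that $\sum_{k\le N}\Delta_k\lesssim1$. We have $\|x_k-x^*\|\ge\varepsilon/L$. If $\|w_k-x^*\|<\varepsilon/(2L)$, then $\|s_k\|\gtrsim1$, so $\Delta_k\gtrsim1$ and $\Delta_k\lesssim\Delta_k^2$. Otherwise $w_k$ lies in a fixed compact set that excludes $x^*$. Strict monotonicity then gives $F(w_k)^T(w_k-x^*)\gtrsim1$, so $\Delta_k\lesssim z_kF(w_k)^T(w_k-x^*)$. Summing (6) covers both cases.

*Formula (R) without constraints.* The second alternative in (7) gives $\Gamma_k^{-1}\lesssim|g_k|D_k$. By the weighted arithmetic–geometric mean inequality,

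$$\Gamma_k^{-3/5}\lesssim|g_k|^{3/5}\big(D_k^{3/2}\big)^{2/5}\le|g_k|+D_k^{3/2}.$$

The bound $\Gamma_k^{-3/5}\lesssim|g_k|+D_k^{3/2}$ also holds under the first alternative. Since $\Gamma_k$ is nondecreasing, Lemma 3.2 gives

$$\Gamma_j^{-3/5}\lesssim\frac1{j+1}+\frac1{j+1}\sum_{k\le j}D_k^{3/2}\qquad(j<N).$$

Hardy's inequality [16, Theorem 326] states that, for $v_k\ge0$,

$$\sum_{j\ge0}\Big(\frac1{j+1}\sum_{k\le j}v_k\Big)^{4/3}\le4^{4/3}\sum_{k\ge0} v_k^{4/3}.$$

Apply it with $v_k=D_k^{3/2}$ for $k<N$ and $v_k=0$ otherwise. This gives $\sum_{j<N}\Gamma_j^{-4/5}\lesssim1+\sum_{k<N}D_k^2\lesssim1$. ∎

## 4 Worst-case problems

We use three linear problems $F(x)=Ax$.

**Problem 4.1.** On $\Omega=\mathbb R^2=\mathbb C$, let $F(x)=(m+i)x$ with $m\in\{0,1\}$. This map is monotone for $m=0$ and strongly monotone for $m=1$.

**Problem 4.2.** On $\mathbb R^3$, let

$$A=\begin{pmatrix}0&-1&-1\\1&0&0\\1&0&0\end{pmatrix},\qquad\Omega=\mathbb R^2\times\{0\}.$$

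**Problem 4.3.** On $\Omega=\mathbb R^4=\mathbb C^2$, let $A=\operatorname{diag}(i,2i)$.

In each problem $\|F(x)\|\ge\|x\|$ on $\Omega$, so the only solution is $0$. When $A$ is skew-symmetric, every trial point satisfies

$$-F(w)^Td_k=\|F_k\|^2,\tag{9}$$

so no trial point is a zero of $F$. In Problem 4.1 we take $u_k=-if_k$, so that $d_k=-F_k(1+i\tau_k)$. For $m=1$, a trial point can be a zero only if $\tau_k=-1$, a value we never use.

We start at $x_0=r\bar x$, where $\bar x\in\Omega$ is a fixed unit vector and $r$ is large. Since $\|x_1\|\ge r-1/\kappa$, we may assume $\|x_1\|\ge4L/\kappa$. Call an index $k\ge1$ *good* if $\|x_k\|\ge\|x_1\|/2$; Problem 4.3 will add one further requirement. Except in estimates of the first step, $r$ is fixed and implied constants may depend on it.

### 4.1 Controlling the steps

**Lemma 4.1.** *As $r\to\infty$, we have $\alpha_0\to0$ and $z_0/\alpha_0\to1$. For fixed $r$ and good $k$,*

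$$\alpha_k\asymp z_k\asymp\Delta_k\asymp t_k^{-2},\qquad\|s_k\|\asymp t_k^{-1}.$$

*If in addition $t_k$ is large enough, then*

$$F_{k+1}^Td_k=-\|F_k\|^2+O(1/t_k),\qquad|\tau_{k+1}|\asymp|\gamma_k||g_k|/t_k.\tag{10}$$

**Proof.** If $\|F_k\|\ge2L/\kappa$, then (5) gives $\|F(w_k)\|\ge\|F_k\|/2$. Monotonicity gives $-F(w_k)^Td_k\le\|F_k\|^2$. Hence, by (3),

$$\alpha_kt_k^2\le\frac2{\kappa\|F_k\|},\qquad\Delta_k\le2\alpha_k\|F_k\|.$$

For $k=0$ this gives $\alpha_0\to0$, and $F(w_0)=F_0-\alpha_0AF_0$ then gives $z_0/\alpha_0\to1$. For good $k$, the matching lower bounds come from Lemma 3.1.

The first part of (10) follows from $\|F_{k+1}-F_k\|\|d_k\|\lesssim1/t_k$. It implies $\|\Pi_{k+1}d_k\|\asymp t_k$, so the second part follows from (4). ∎

When $g_k\ne0$ and $\Pi_{k+1}d_k\ne0$, the number $\tau_{k+1}$ is a nonzero multiple of $\gamma_k$. We may then prescribe $\tau_{k+1}$ freely and read off $\gamma_k$. For the first step we need

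$$g_0\ne0\quad\text{and}\quad F_1\text{ is not parallel to }F_0.\tag{11}$$

Under (11) we have $|\gamma_0|\asymp|\tau_1|$.

**Lemma 4.2.** *In Problem 4.1, use (M) or (T) with $m\in\{0,1\}$, or (R) with $m=1$. Then (11) holds for large $r$. For good $k$ and large $t_k$, we have $|g_k|\asymp t_k^{2-2q}$.*

**Proof.** For (M), (10) gives $g_k=\|F_k\|^2+O(1/t_k)$.

For (T), $y_k=-\alpha_k(m+\sigma+i)(1+i\tau_k)F_k$, so

$$g_k=\alpha_k\|F_k\|^2(\tau_k-m-\sigma)+O(t_k^{-3}).$$

For (R) with $m=1$, $y_k=-z_k(1+i)F(w_k)$, so $g_k=-z_k\|F_k\|^2(1+O(1/t_k))$.

At the first step, $F_1=F_0\big(1-\alpha_0(m+i)+o(\alpha_0)\big)$ as $r\to\infty$, and this is not parallel to $F_0$. The three values of $g_0$ are

$$\|F_1\|^2,\qquad-\alpha_0\|F_0\|^2(m+\sigma+o(1)),\qquad-\alpha_0\|F_0\|^2(1+o(1)),$$

and all are nonzero for large $r$. ∎

In the remaining problems we also need to control the line search.

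**Lemma 4.3.** *In Problem 4.2 or 4.3, let $k$ be good and let $\alpha=\nu\mu^j$ be small enough. If $\kappa\alpha t_k^2\|F_k\|=\sqrt\mu$, then $\alpha_k=\alpha$ for either sign of $\tau_k$. Moreover, $z_k=\alpha(1+O(1/t_k))$.*

**Proof.** By (9), condition (3) reads $\kappa\alpha t_k^2\|F(w)\|\le1$. We have $\|F(w)\|=\|F_k\|(1+O(1/t_k))$ at the step $\alpha$. By Lemma 4.1, the same holds at the accepted step. Since $\sqrt\mu<1<1/\sqrt\mu$, the step $\alpha$ satisfies (3), while the accepted step cannot be $\alpha/\mu$ or larger. Finally, (9) gives $z_k=\alpha\|F_k\|^2/\|F(w_k)\|^2$. ∎

### 4.2 The original RMIL formula on skew-symmetric problems

For (R) the numerator $g_k$ oscillates. If it comes too close to zero, the next direction is nearly $-F_{k+1}$ and the method makes real progress. The next lemma describes the oscillation, so that we can step over its zeros.

**Lemma 4.4.** *Use (R). Put $\ell=2$ in Problem 4.2 and $\ell=3$ in Problem 4.3. For a suitable $\bar x$ and large $r$, condition (11) holds. There are bounded numbers $a_k,b_k,h_k,H_k$, determined before $\gamma_{k-1}$ is chosen, with $H_1>0$ and the following properties.*

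*Include $H_k\ge H_1/2$ in the definition of a good index. If $k$ is good and the step is chosen as in Lemma 4.3, then*

$$|a_k|+|b_k|\gtrsim1,\qquad|a_k|+|h_k|\gtrsim1,\tag{12}$$

$$a_{k+1}=a_k+\alpha_kb_k+O(\alpha_k/t_k),\qquad b_{k+1}=b_k+O(\alpha_k),\tag{13}$$

$$|g_k|\asymp t_k^{-\ell}\Big|a_k+\alpha_kh_k+O\big((|a_k|+\alpha_k)/t_k\big)\Big|.\tag{14}$$

*For at least one sign of $\tau_k$, we also have*

$$\|x_{k+1}\|\ge\|x_k\|-O(\alpha_k^2),\qquad H_{k+1}\ge H_k-O(\alpha_k^2).\tag{15}$$

**Proof.** We omit the index $k$ and mark the next iterate by $+$.

*Problem 4.2.* Identify $\Omega$ with $\mathbb R^2$ and write $x=(\xi,\zeta)$. Put

$$Jx=(-\zeta,\xi),\qquad Vx=(-\zeta,\xi,\xi),\qquad Q=V^TV=\operatorname{diag}(2,1).$$

On $\Omega$ we have $F(x)=Vx$, and also $P_\Omega V=J$ and $P_\Omega AV=-Q$.

All residuals, and hence all directions, lie in the range of $V$. The vector $\sqrt2\,VQ^{-1}Jx$ is orthogonal to $Vx$ and has the same norm. Thus $d=V(-x+\sqrt2\,\tau Q^{-1}Jx)$, and Step 3 becomes

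$$x^+=x+\delta,\qquad\delta=-z\big[(1-\sqrt2\,\alpha\tau)Jx+\alpha Qx\big].\tag{16}$$

Define

$$a=\xi\zeta,\qquad b=\zeta^2-\xi^2,\qquad h=\zeta^2-3\xi^2,\qquad H=1.$$

Neither pair $(a,b)$ nor $(a,h)$ vanishes at a nonzero $x$, which gives (12). Since $\delta=-\alpha Jx+O(\alpha/t)$, we obtain (13).

Next, $g=x^TQ\delta+\delta^TQ\delta$ and $x^TQJx=-a$. Therefore

$$g=z(1-\sqrt2\,\alpha\tau)a-z\alpha(4\xi^2+\zeta^2)+z^2(\xi^2+2\zeta^2)+O(z^2/t).$$

Together with $z=\alpha(1+O(1/t))$, this is (14) with $\ell=2$. Taking the inner product of (16) with $x$ gives $\|x^+\|\ge(1-2z\alpha)\|x\|$, and hence (15).

For the first step take $\bar x=(1,1)/\sqrt2$. As $r\to\infty$, (16) gives $\delta=-\alpha_0(Jx_0+o(r))$ and $g_0=\alpha_0r^2(1/2+o(1))$. This proves (11).

*Problem 4.3.* Let $\rho(v)=\|Av\|^2/\|v\|^2$ and $I=\rho(f)\in[1,4]$, and put $m_j=u^TA^jf$. Define

$$a=-m_2=(Af)^TAu,\qquad b=m_3+Im_1,\qquad h=2b,\qquad H=(5-I)a^2+b^2.$$

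Then (12) follows from $H\ge H_1/2$.

Consider the following differential equation on orthonormal pairs $(f,u)$:

$$\dot f=-Af,\qquad\dot u=m_1f.\tag{17}$$

Along its solutions $\dot I=0$ and $\dot m_j=-m_{j+1}+m_1f^TA^jf$. The identity $A^4+5A^2+4=0$ and $m_0=0$ give $m_4=-5m_2$. Hence

$$\dot m_1=-m_2,\qquad\dot m_2=-m_3-Im_1,\qquad\dot m_3=5m_2.$$

It follows that

$$\dot a=b,\qquad\dot b=-(5-I)a,\qquad\dot H=0.\tag{18}$$

We now compare one iteration with (17). Put $\eta=1/\tau$ and $\chi=\alpha\tau^2$. The number $\chi\asymp1$ is the same for both signs of $\tau$. By (9),

$$v:=\frac{F(w)}{\|F\|}=f+\chi\eta Au-\chi\eta^2Af,\qquad z=\frac{\chi\eta^2}{\|v\|^2}.$$

The vector $f^+$ is the normalization of $f-zAv$. We take $u^+$ to be the normalization of the component of $u-\eta f$ orthogonal to $f^+$. This choice does not depend on $\gamma_k$.

Both $f^+$ and $u^+$ are smooth functions of $(f,u,\chi,\eta)$ near $\eta=0$. Using $f^TAf=0$, we find

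$$f^+=f-\alpha Af+O(|\eta|^3),\qquad(u-\eta f)^Tf^+=-\eta-\alpha m_1+O(|\eta|^3),$$

and therefore

$$u^+=u+\alpha m_1f+O(|\eta|^3).$$

Up to $O(|\eta|^3)$, the iteration is thus an Euler step of length $\alpha$ for (17). Now (18) gives (13). It also shows that the Taylor expansion of $H^+$ in $\eta$ has the form

$$H^+=H+c(f,u,\chi)\,\eta^3+O(\eta^4).$$

The remainder is uniform because $(f,u,\chi)$ ranges over a compact set. Choose the sign of $\tau$ so that the cubic term is nonnegative. Since $F(w)^Tw=0$, we also have $\|x^+\|^2=\|x\|^2-\Delta^2$. This proves (15).

To compute $g$, use $y=-zAF(w)$ and $F(w)=F+As$. Then

$$g=z(AF)^TAs+z^2\|AF(w)\|^2=z\alpha\|F\|^2\big(\tau a+\rho(v)-\rho(f)\big).\tag{19}$$

Because $\|v-f\|^2=O(\alpha)$, expanding $\rho$ at $f$ gives

$$\rho(v)-\rho(f)=2(A^TAf-If)^T(v-f)+O(\alpha)=2\alpha\tau b+O(\alpha).$$

Hence $g=z\alpha\tau\|F\|^2\big(a+2\alpha b+O(\alpha/t)\big)$, which is (14) with $\ell=3$.

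For the first step, choose $\bar x$ so that the two complex coordinates of $f_0$ have equal modulus. Identity (19) also holds for $\tau=0$, with $v=f_0-\alpha_0Af_0$. Passing from $f_0$ to $v$ multiplies the squared moduli of the coordinates by $1+\alpha_0^2$ and $1+4\alpha_0^2$. So $\rho(v)>\rho(f_0)$ and $g_0>0$.

As $r\to\infty$, we have $f_1=f_0-\alpha_0Af_0+o(\alpha_0)$, which completes (11). The unit vector $u_1$ along $\Pi_1d_0$ tends to $-Af_0/\|Af_0\|$. Consequently

$$|b_1|\to\frac{\|A^2f_0\|^2-\|Af_0\|^4}{\|Af_0\|}=\frac{17/2-25/4}{\sqrt{5/2}}>0,$$

so $H_1>0$ for large $r$. ∎

### 4.3 The lower bound

**Theorem 4.1.** *Fix the parameters in Step 1 and an entry $p$ of Table 1. There are a linear problem in its class with $n\le4$, a point $x_0$ and constants $c_*,\varepsilon_*>0$ with the following property. If $1\le N\le\infty$ and $\Gamma_k\ge1$ is nondecreasing with*

$$\sum_{k<N}\Gamma_k^{-p}\le c_*,$$

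*then, for some scaling with $|\gamma_k|\le\Gamma_k$, Algorithm 1 does not stop and satisfies $\|F_k\|\ge\varepsilon_*$ for all finite $k\le N$.*

**Proof.** Take $\varepsilon_*=\|x_1\|/2$. It suffices to keep every index good. Since $\Gamma_k\ge\Gamma_0\ge c_*^{-1/p}$, choosing $c_*$ small makes all the $\Gamma_k$ as large as we need.

**Case 1: (M), (T), and the strictly monotone entry of (R).** Use Problem 4.1, with $m=1$ for the third column and $m=0$ otherwise. By (10) and Lemma 4.2, there is a constant $C_1$ such that

$$|\gamma_k|\le C_1|\tau_{k+1}||\tau_k|^{2q-1}$$

whenever $k$ is good and $|\tau_k|$ is large. Prescribe

$$|\tau_k|=(\Gamma_{k-1}/C_1)^{1/(2q)}\qquad(k\ge1).$$

These numbers are nondecreasing, so $|\gamma_k|\le\Gamma_k$ for $k\ge1$. Also $|\gamma_0|\lesssim\Gamma_0^{1/(2q)}$, which is at most $\Gamma_0$ when $\Gamma_0$ is large.

While the indices remain good, $\Delta_k\lesssim\Gamma_{k-1}^{-1/q}$. For $m=0$ we have $\|x_{k+1}\|^2=\|x_k\|^2-\Delta_k^2$ and $p=2/q$. For $m=1$ we have $\|x_{k+1}\|\ge\|x_k\|-\Delta_k$ and $p=1/q$. In both cases the total decrease after the first step is $O(c_*)$. For small $c_*$, induction shows that all indices are good.

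**Case 2: the entries $p=1$ and $p=4/5$ of (R).** Use Problems 4.2 and 4.3, respectively. Put $\theta=p/2=2/(\ell+2)$.

*Choice of the steps.* Let $C_1$ be a constant to be fixed below. At a good index $k$, let $e_k$ be the positive root of

$$e_k^{1/\theta}(|a_k|+e_k)=C_1/\Gamma_{k-1}.\tag{20}$$

Once $C_1$ is fixed, the $e_k$ are uniformly small for small $c_*$.

Choose two values $\alpha',\alpha''$ of the form $\nu\mu^j$ with $e_k\le\alpha'$ and $2\alpha'\le\alpha''\le2e_k/\mu^2$. The numbers $a_k+\alpha'h_k$ and $a_k+\alpha''h_k$ differ by at least $e_k|h_k|$. Also $|a_k|\le|a_k+\alpha'h_k|+\alpha'|h_k|$. So one of the two values, which we call $\alpha$, satisfies

$$|a_k+\alpha h_k|\gtrsim|a_k|+e_k|h_k|\gtrsim|a_k|+e_k,$$

where the last step uses (12).

Prescribe $|\tau_k|$ as in Lemma 4.3, so that $\alpha_k=\alpha$, and choose its sign so that (15) holds. Then $\alpha_k\asymp e_k$ and $t_k\asymp e_k^{-1/2}$. The error term in (14) is absorbed, which leaves

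$$|g_k|\gtrsim e_k^{\ell/2}(|a_k|+e_k).\tag{21}$$

*The scalings are admissible.* By (10) and (21), for $k\ge1$,

$$|\gamma_k|\lesssim\frac{e_{k+1}^{-1/2}e_k^{-(\ell+1)/2}}{|a_k|+e_k}\le\frac{\min(e_k,e_{k+1})^{-1/\theta}}{|a_k|+e_k}.$$

If $e_k\le e_{k+1}$, the right side equals $\Gamma_{k-1}/C_1$ by (20). Otherwise (13) gives $|a_{k+1}|+e_{k+1}\lesssim|a_k|+e_k$, so the right side is $\lesssim\Gamma_k/C_1$.

The implied constants do not depend on $C_1$, so we can fix $C_1$ such that $|\gamma_k|\le\Gamma_k$ for $k\ge1$. At the first step, $|\gamma_0|\lesssim e_1^{-1/2}\lesssim\Gamma_0^{\theta/2}$, which is at most $\Gamma_0$ for large $\Gamma_0$.

*All indices remain good.* The steps are longer near the zeros of $a_k$, and we must show that they cost little in total. Put

$$\psi(a)=\operatorname{sgn}(a)|a|^{1-\theta},\qquad\Phi_k=b_k\psi(a_k).$$

The sequence $\Phi_k$ is bounded. We claim that there are constants $C_2,C_3$ such that, at good indices,

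$$e_k(|a_k|+e_k)^{-\theta}\le C_2(\Phi_{k+1}-\Phi_k)+C_3e_k.\tag{22}$$

By (13),

$$\Phi_{k+1}-\Phi_k=b_k\big(\psi(a_{k+1})-\psi(a_k)\big)+O(e_k).$$

By (12), there is $c_1>0$ with $|a_k|+|b_k|\ge2c_1$.

Suppose first that $|a_k|\le c_1$. Then $|b_k|\ge c_1$, and $a_{k+1}-a_k$ has the sign of $b_k$ and size $\asymp e_k$. Between $a_k$ and $a_{k+1}$ we have $\psi'(a)=(1-\theta)|a|^{-\theta}\gtrsim(|a_k|+e_k)^{-\theta}$. Integrating gives (22).

If instead $|a_k|>c_1$, then both the left side of (22) and $\Phi_{k+1}-\Phi_k$ are $O(e_k)$. Enlarging $C_3$ proves the claim.

Now suppose that $1,\dots,j$ are good, where $j\le N$. Put $\omega_k=(C_1/\Gamma_{k-1})^\theta$. By (20),

$$e_k^2=\omega_ke_k(|a_k|+e_k)^{-\theta}.$$

Multiply (22) by $\omega_k$ and sum. Since $\omega_k$ is nonincreasing and $\Phi_k$ is bounded, summation by parts gives

$$\sum_{k=1}^je_k^2\le O(\omega_1)+C_3\sum_{k=1}^j\omega_ke_k\le O(\omega_1)+\frac12\sum_{k=1}^je_k^2+\frac{C_3^2}2\sum_{k=1}^j\omega_k^2.$$

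Because $2\theta=p$, we have $\sum_{k\le j}\omega_k^2\lesssim c_*$ and $\omega_1\lesssim c_*^{1/2}$. Hence

$$\sum_{k=1}^je_k^2\lesssim c_*^{1/2}+c_*.$$

By (15), the index $j+1$ is good when $c_*$ is small. This completes the induction. ∎

## 5 Application to the choice of the scaling

**Corollary 5.1.** *Fix the parameters in Step 1, a formula, and a class of solvable monotone Lipschitz problems from Table 1, with exponent $p$.*

1. *Let $\Gamma_k\ge1$ be nondecreasing. Algorithm 1 stops at or converges to a solution, for every problem in the class, every $x_0\in\Omega$ and every scaling $\gamma_k=O(\Gamma_k)$, if and only if $\sum_k\Gamma_k^{-p}=\infty$.*
2. *Fix a problem in the class, $x_0\in\Omega$ and $\varepsilon>0$. If $|\gamma_k|\le\Gamma$ with $\Gamma\ge1$, the algorithm stops or reaches $\|F_k\|<\varepsilon$ within $O(\Gamma^p)$ iterations. For a suitable fixed problem, starting point and tolerance, this order is attained as $\Gamma\to\infty$.*

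**Proof.** Suppose that the series diverges and that the algorithm does not stop. Theorem 3.1, applied to a constant multiple of $\Gamma_k$, gives $\liminf\|F_k\|=0$. The iterates are bounded, so some cluster point solves (1). Taking this point as $x^*$ in (6) shows that the whole sequence converges to it.

If the series converges, apply Theorem 4.1 with $N=\infty$ to a large multiple of $\Gamma_k$. The second assertion is the case of constant $\Gamma_k$ in the two theorems. ∎

For example, in (R) any scaling $\gamma_k=O(k^{5/4})$ is safe on unconstrained problems. With one linear equality constraint, a scaling of order $O(k^{1.01})$ can already prevent convergence.

**Remark 5.1.** Before truncation, the scalars proposed in [3] have the form

$$\gamma_k=(1-\lambda_k)\frac{d_k^Ty_k}{\|y_k\|^2},$$

where $\lambda_k$ is a Barzilai–Borwein quotient confined to a bounded interval. We set $\gamma_k=0$ if $y_k=0$. Substituting in (4) and applying the Cauchy–Schwarz inequality gives $|\tau_{k+1}|\le|1-\lambda_k|$. Thus $t_k$ is bounded. If $\inf\|F_k\|>0$, Lemma 3.1 would give $\Delta_k\gtrsim1$, contradicting $\sum\Delta_k^2<\infty$. The method therefore converges without the truncation at $1$, and this formula cannot produce the nonconvergent runs of Theorem 4.1.

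## 6 Conclusion

For solvable monotone Lipschitz equations and the line search (3), the condition $|\gamma_k|\le1$ can be replaced by $\gamma_k=O(\Gamma_k)$, with $\Gamma_k\ge1$ nondecreasing, exactly when $\sum\Gamma_k^{-p}$ diverges. The exponent depends on the formula and on strict monotonicity. For the original RMIL formula it also depends on the presence of constraints. We have not determined the thresholds for other line searches, or whether four variables are needed to attain the exponent $4/5$.
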